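# A short convergence proof for the diagonal hybrid projection-proximal point algorithm

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the global convergence theorem of Alvarez, Carrasco and Pichard for the diagonal hybrid projection-proximal point algorithm. The hypotheses are theirs: a fixed relative error tolerance, relaxation parameters in a compact subset of $(0,2)$, approximations that majorize a closed convex objective having minimizers, and weighted summability of the subgradient errors and of the approximation errors at each minimizer. The iterates converge to a minimizer in finite dimension if the step sizes are not summable, and weakly in any Hilbert space if the step sizes are bounded away from zero. The proof rests on one monotone quantity, which compares the iterates with a sequence of finite length. A constant sequence gives the general theorem. When there is an optimal path of finite length, that path and its translates give the same authors' theorems under their slow and fast parametrization conditions. In the fast case the translation factor must be independent of the parameter, as an example shows.

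*Key words:* proximal point; hybrid method; diagonal iteration; quasi-Fejér sequence; optimal path

*MSC Subject Classification:* Primary: 90C25, 65K05; Secondary: 47H05

---

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\Gamma_0(H)$ for the set of proper, lower semicontinuous, convex functions from $H$ to $\mathbb R\cup\{\infty\}$. For $f\in\Gamma_0(H)$ and $\delta\ge0$, the notation $g\in\partial_\delta f(y)$ means that $f(y)+\langle g,u-y\rangle\le f(u)+\delta$ for all $u\in H$.

To minimize $\overline f\in\Gamma_0(H)$ through approximations $f_k\in\Gamma_0(H)$, Alvarez, Carrasco and Pichard [2] proposed the following iteration, in which $\sigma\in[0,1)$ is fixed.

- **Proximal step.** From $x^k\in H$ and parameters $\lambda_k>0$, $\delta_k\ge0$, $\rho_k\in(0,2)$, compute $z^k$ and $g^k$ with
$$g^k/\rho_k\in\partial_{\delta_k}f_k(y^k),\tag{1}$$
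where
$$y^k=x^k-(x^k-z^k)/\rho_k,\tag{2}$$
and
$$\|x^k-z^k-\lambda_kg^k\|^2\le\sigma^2\big(\|x^k-z^k\|^2+\lambda_k^2\|g^k\|^2\big).\tag{3}$$
- **Projection step.** Put $x^{k+1}=x^k$ when $g^k=0$, and otherwise
$$x^{k+1}=x^k-\frac{\langle g^k,x^k-z^k\rangle}{\|g^k\|^2}\,g^k.\tag{4}$$

Our $y^k$ is the point $z^k_\rho$ of [2], and (3) is their error criterion multiplied by $\lambda_k$ and squared. As in [2], we always assume that
$$\sum\lambda_k\delta_k<\infty,\tag{5}$$
$$0<R_1\le\rho_k\le R_2<2\quad\text{for all }k.\tag{6}$$

The proximal point method goes back to [13, 16]; for its relaxed form see [9]. Projection onto a separating hyperplane was used by Konnov [12], and Solodov and Svaiter [17, 18] showed that it permits a fixed relative error in the proximal step. Relaxed and inertial variants for a fixed operator are analyzed in [1, 3]. For diagonal proximal methods, where the objective changes at every step, see [6, 11]. Comparison with an optimal path comes from Attouch and Cominetti [5] and Cominetti [8]; the latter also introduced the fast parametrization hypothesis used below.

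Our main purpose is to simplify the proof of the general convergence theorem [2, Theorem 3.1], together with that of its parametric counterpart [2, Theorem 4.1]. We know of no earlier proofs of these two results besides the original ones. We keep the classical outline, in which distances to solutions converge and cluster points are solutions, but remove three parts of the argument.

- In [2], as in [3], the norms of $x^k-z^k$ and $\lambda_kg^k$ are compared through two-sided bounds from [18], given by the roots of a quadratic. No such comparison is needed. One application of the Cauchy–Schwarz inequality bounds the projection coefficient on both sides.
- In [2], convergence of distances and summability are derived separately, and then derived again for a moving minimizer with the help of a lemma on numerical sequences. Here one monotone quantity yields all these facts at once, for a fixed or a moving point.
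- For fast parametrization, [2] builds a second Lyapunov function to control $\langle x^k,x^*-\bar x\rangle$, where $x^*$ is the limit of the optimal path and $\bar x$ is a minimizer. We observe instead that a translate of the path still has finite length, so the first estimate applies to it unchanged.

Some ingredients are known. Inequality (9) is from [18], and the identity leading to (11) is [2, Lemma 2.3]. Absorbing summable errors in a tail sum is the usual device for quasi-Fejér sequences [7, 15]. Lemma 2.2 combines Opial's argument [14] with an observation of Arakcheev and Bauschke [4, Proposition 2.8]. We prove all of these where they are needed. Beyond elementary facts, we use only the weak sequential compactness of balls and the weak lower semicontinuity of functions in $\Gamma_0(H)$.

Section 2 contains two lemmas, and §3 proves the general theorem. The same lemmas give the parametric and viscosity theorems of [2] in §4, and the theorems on monotone operators in §5.

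## 2. Preliminaries

Given the sequence $(x^k)$, set
$$V=\{u\in H\mid \|x^k-u\|\text{ has a finite limit}\}.$$
If $V\ne\emptyset$, then $(x^k)$ is bounded. A sequence $(u^k)$ has *finite length* if $\sum\|u^{k+1}-u^k\|<\infty$; it then converges in norm.

**Lemma 2.1** *Assume (2)–(4) and (6). Let $(u^k)$ have finite length, and suppose that*
$$\langle g^k/\rho_k,\,y^k-u^k\rangle\ge\Delta_k-e_k,\quad\text{where }\Delta_k,e_k\ge0\text{ and }\sum\lambda_ke_k<\infty.\tag{8}$$
*Then $\lim_k u^k\in V$, and the numbers*
$$D_k=\|x^k-z^k\|^2+\lambda_k^2\|g^k\|^2+\lambda_k\Delta_k$$
*are summable. In particular, $\|y^k-x^k\|\to0$.*

**Proof.** Fix $k$ and write $p=x^k-z^k$, $q=\lambda_kg^k$ and $\kappa=(1-\sigma^2)/2$. Expanding the square in (3) gives
$$\langle p,q\rangle\ge\kappa(\|p\|^2+\|q\|^2).\tag{9}$$
The projection step reads $x^{k+1}=x^k-tq$, with $t\|q\|^2=\langle p,q\rangle$ and $\kappa\le t\le1/\kappa$. Indeed, if $q=0$ we may take $t=1$. Otherwise $\langle p,q\rangle>0$, and (9) and the Cauchy–Schwarz inequality give
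$$\kappa\le t=\frac{\langle p,q\rangle}{\|q\|^2}\le\frac{\|p\|^2}{\langle p,q\rangle}\le\frac1\kappa.\tag{10}$$
Since $x^k=y^k+p/\rho_k$, it follows from (8)–(10) that
$$\begin{aligned}\|x^k-u^k\|^2-\|x^{k+1}-u^k\|^2&=2t\langle q,y^k-u^k\rangle+(2/\rho_k-1)\,t\langle p,q\rangle\\&\ge cD_k-C\lambda_ke_k,\end{aligned}\tag{11}$$
where $c=\min\{2\kappa R_1,(2/R_2-1)\kappa^2\}>0$ and $C=4/\kappa$.

Now define
$$B_k=c\sum_{j<k}D_j+C\sum_{j\ge k}\lambda_je_j,\qquad s_k=\sqrt{\|x^k-u^k\|^2+B_k}.$$
Inequality (11) says that $\|x^{k+1}-u^k\|^2+B_{k+1}\le s_k^2$. By the triangle inequality in $H\times\mathbb R$,
$$s_{k+1}\le s_k+\|u^{k+1}-u^k\|.$$
Thus $s_k+\sum_{j\ge k}\|u^{j+1}-u^j\|$ is nonnegative and nonincreasing, and $(s_k)$ converges. As $B_k\le s_k^2$, we get $\sum D_k<\infty$. Hence $(B_k)$ converges, and so does $\|x^k-u^k\|^2=s_k^2-B_k$. This proves that $\lim_ku^k\in V$. Finally, $\|y^k-x^k\|\le\|x^k-z^k\|/R_1\to0$. □

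**Lemma 2.2** *The set $V$ contains the line through any two of its points, and it contains at most one weak cluster point of $(x^k)$.*

**Proof.** For $a,b\in V$ and $\tau\in\mathbb R$,
$$\|x^k-a-\tau(b-a)\|^2=\|x^k-a\|^2-2\tau\langle x^k-a,b-a\rangle+\tau^2\|b-a\|^2.$$
The case $\tau=1$ shows that $\langle x^k-a,b-a\rangle$ converges, so the left side converges for every $\tau$. If $a$ and $b$ are weak cluster points, the limit of this scalar product is both $0$ and $\|b-a\|^2$. □

To verify (8) for convex functions we use (1), which implies that $f_k(y^k)<\infty$ and
$$\langle g^k/\rho_k,\,y^k-u\rangle\ge f_k(y^k)-f_k(u)-\delta_k\quad\text{for all }u\in H.\tag{7}$$

## 3. The general convergence theorem

Let $\overline f\in\Gamma_0(H)$ be such that $S=\operatorname{Argmin}\overline f$ is nonempty. Suppose that
$$\overline f\le f_k\quad\text{for all }k,\tag{12}$$
and that for each $\bar x\in S$ there are numbers $\theta_k(\bar x)\ge0$ with
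$$f_k(\bar x)\le\min\overline f+\theta_k(\bar x),\qquad\sum\lambda_k\theta_k(\bar x)<\infty.\tag{13}$$
These are conditions (8)–(11) of [2].

**Theorem 3.1** ([2, Theorem 3.1]) *Under (1)–(6), (12) and (13):*

*(i) The sequence $(\|x^k-\bar x\|)$ converges for each $\bar x\in S$, and*
$$\sum\lambda_k^2\|g^k\|^2<\infty,\qquad\sum\|z^k-x^k\|^2<\infty,\qquad\sum\lambda_k[\overline f(y^k)-\min\overline f]<\infty.$$

*(ii) If $\dim H<\infty$ and $\sum\lambda_k=\infty$, then $(x^k)$ converges to a point of $S$.*

*(iii) If $\inf_k\lambda_k>0$, then $(x^k)$ converges weakly to a point of $S$.*

**Proof.** (i) Let $\bar x\in S$. By (7), (12) and (13), condition (8) holds with
$$u^k\equiv\bar x,\qquad\Delta_k=\overline f(y^k)-\min\overline f,\qquad e_k=\theta_k(\bar x)+\delta_k.$$
Lemma 2.1 gives (i). Since $\|y^k-x^k\|\to0$ and $\overline f$ is weakly lower semicontinuous, along any subsequence we also have
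$$\Delta_{k_j}\to0\ \text{ and }\ x^{k_j}\rightharpoonup w\quad\Longrightarrow\quad w\in S.\tag{14}$$

(ii) As $\sum\lambda_k\Delta_k<\infty=\sum\lambda_k$, some subsequence of $(\Delta_k)$ tends to $0$. Along a further subsequence, the bounded sequence $(x^k)$ converges to some $w$. By (14), $w\in S\subset V$, and therefore $\|x^k-w\|\to0$.

(iii) Here $\Delta_k\to0$, so by (14) every weak cluster point lies in $S\subset V$. By Lemma 2.2 the bounded sequence $(x^k)$ has only one, and so converges weakly to it. □

Parts (ii) and (iii) cannot be merged into a weak convergence statement under $\sum\lambda_k=\infty$ alone. The next example shows this by the familiar device of turning a vector through many small projections (compare [10]).

**Example 3.1** Let $(b_n)_{n\ge0}$ be the standard basis of $\ell^2$ and $\overline f(x)=\frac12\sum2^{-n}\langle x,b_n\rangle^2$, so that $S=\{0\}$. Let the unit vectors $w^0=b_0,w^1,w^2,\dots$ travel, for $n=1,2,\dots$ in turn, from $b_0$ to $b_n$ and back along a quarter circle, in $2^n$ equal steps each way. The angles $\alpha_k$ between $w^k$ and $w^{k+1}$ satisfy $\alpha_k\le\pi/4$ and $\sum\alpha_k^2<\infty$.

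Let $f_k=\overline f$ on the line $\mathbb Rw^{k+1}$ and $f_k=\infty$ elsewhere. Take $\lambda_k=1$ if $w^{k+1}\in\{b_1,b_2,\dots\}$, and $\lambda_k=2^{-k}$ otherwise. Then (12) and (13) hold with $\theta_k=0$. Moreover, $\sum\lambda_k=\infty$ and $\sum\lambda_k\overline f(w^{k+1})<\infty$.

The exact iteration ($\sigma=\delta_k=0$, $\rho_k=1$) started at $b_0$ gives $x^k=r_kw^k$, where
$$r_{k+1}=\frac{r_k\cos\alpha_k}{1+2\lambda_k\overline f(w^{k+1})}.$$
Hence $r_k\to r>0$, and both $rb_0$ and $0$ are weak cluster points. □

## 4. Approximation along a parameter

Consider functions $f(\cdot,\varepsilon)\in\Gamma_0(H)$, $0<\varepsilon\le\varepsilon_0$, with minimizers $x(\varepsilon)$ and minimum values $v(\varepsilon)$. In Theorems 4.1 and 4.2 we take $f_k=f(\cdot,\varepsilon_k)$ with $\varepsilon_k\searrow0$, and assume that
$$x(\cdot)\text{ is absolutely continuous on }(0,\varepsilon_0]\quad\text{and}\quad\int_0^{\varepsilon_0}\|x'(\varepsilon)\|\,d\varepsilon<\infty.\tag{15}$$
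Then $x^*=\lim_{\varepsilon\to0}x(\varepsilon)$ exists, and the sequence $(x(\varepsilon_k))$ has finite length, as do all its translates.

Put $\Delta_k=f_k(y^k)-v(\varepsilon_k)\ge0$. By (7), Lemma 2.1 applies with $u^k=x(\varepsilon_k)$ and $e_k=\delta_k$. It gives
$$x^*\in V,\qquad\sum\lambda_k\Delta_k<\infty,\qquad\|y^k-x^k\|\to0.\tag{16}$$

### 4.1 Fast parametrization

Let $\overline f\in\Gamma_0(H)$ and $S=\operatorname{Argmin}\overline f$. Assume that
$$\overline f(w)\le\liminf_jf(w^j,\varepsilon'_j)\quad\text{whenever }\varepsilon'_j\to0\text{ and }w^j\rightharpoonup w,\tag{17}$$
$$x^*\in S\quad\text{and}\quad\lim_{\varepsilon\to0}v(\varepsilon)=\min\overline f.\tag{18}$$
Assume also that for each $\bar x\in S$ there are $\eta>0$, independent of $k$, and numbers $\theta_k(\bar x)\ge0$ such that
$$f_k\big(x(\varepsilon_k)+\eta(\bar x-x^*)\big)\le v(\varepsilon_k)+\theta_k(\bar x),\qquad\sum\lambda_k\theta_k(\bar x)<\infty.\tag{19}$$

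**Theorem 4.1** ([2, Theorem 4.1]) *Under (1)–(6), (15) and (17)–(19), the sequence $(\|x^k-\bar x\|)$ converges for each $\bar x\in S$, and conclusions (ii) and (iii) of Theorem 3.1 hold.*

**Proof.** Let $\bar x\in S$. By (7) and (19), Lemma 2.1 applies with
$$u^k=x(\varepsilon_k)+\eta(\bar x-x^*),\qquad e_k=\theta_k(\bar x)+\delta_k.$$
Thus $V$ contains $x^*+\eta(\bar x-x^*)$ as well as $x^*$, and Lemma 2.2 gives $\bar x\in V$.

If $\Delta_{k_j}\to0$ and $x^{k_j}\rightharpoonup w$, then $y^{k_j}\rightharpoonup w$, and (17) and (18) give $\overline f(w)\le\lim_jv(\varepsilon_{k_j})=\min\overline f$. So (14) holds. The proofs of Theorem 3.1(ii) and (iii) used only (14), the inclusion $\emptyset\ne S\subset V$ and $\sum\lambda_k\Delta_k<\infty$, so they apply here. □

**Remark 4.1** The order of quantifiers printed in [2, (33)] would let $\eta$ depend on $\varepsilon$. The proof there uses a fixed $\eta$, as we do, and the statement is false otherwise.

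To see this, identify $\mathbb R^2$ with $\mathbb C$, and set $\varepsilon_k=1/(k+1)$, $x^0=1$ and $x^{k+1}=\cos^2(\varepsilon_k)e^{i\varepsilon_k}x^k$. The cluster points of $(x^k)$ fill a circle of positive radius. The point $x^{k+1}$ is the projection of $x^k$ onto the half-plane
$$C_k=\{x\mid\langle x^k-x^{k+1},x-x^{k+1}\rangle\le0\},$$
which has $0$ in its interior. Let $f(\cdot,\varepsilon)$ be the indicator function of $C_k$ for $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, and take $\overline f\equiv0$, $x(\varepsilon)\equiv0$ and $\lambda_k\equiv1$. Then $(x^k)$ is an exact run of the algorithm, and (15), (17) and (18) hold. So does (19), with $\theta_k=0$, if $\eta$ may depend on $k$.

### 4.2 Slow parametrization

Suppose that for every bounded $K\subset H$ there are numbers $\omega_K(\varepsilon)>0$ such that
$$f(y,\varepsilon)\ge f(z,\varepsilon)+\langle g,y-z\rangle+\omega_K(\varepsilon)\|y-z\|^2\quad\text{for }y,z\in K,\ g\in\partial f(z,\varepsilon).\tag{20}$$

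**Theorem 4.2** ([2, Theorem 4.2]) *Assume (1)–(6), (15) and (20). If $\sum\lambda_k\omega_K(\varepsilon_k)=\infty$ for every bounded $K$, then $x^k\to x^*$ in norm.*

**Proof.** By (16), some bounded $K$ contains all the points $y^k$ and $x(\varepsilon_k)$. Taking $z=x(\varepsilon_k)$ and $g=0$ in (20), we get $\Delta_k\ge\omega_K(\varepsilon_k)\|y^k-x(\varepsilon_k)\|^2$. Since $\sum\lambda_k\Delta_k<\infty$, it follows that $\liminf_k\|y^k-x(\varepsilon_k)\|=0$. Hence $\liminf_k\|x^k-x^*\|=0$, and this is a limit because $x^*\in V$. □

The viscosity theorem needs no optimal path.

**Theorem 4.3** *Let $\dim H<\infty$, and let $f,h\colon H\to\mathbb R$ be convex with $S=\operatorname{Argmin}f\cap\operatorname{Argmin}h\ne\emptyset$. Assume (1)–(6) for $f_k=f+\varepsilon_kh$, where $\varepsilon_k>0$ and $\sum\lambda_k\min\{1,\varepsilon_k\}=\infty$. Then $(x^k)$ converges to a point of $S$.*

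**Proof.** The continuous function $\phi=(f-\min f)+(h-\min h)\ge0$ vanishes exactly on $S$. For $\bar x\in S$, (7) shows that (8) holds with $u^k\equiv\bar x$, $\Delta_k=\min\{1,\varepsilon_k\}\phi(y^k)$ and $e_k=\delta_k$. By Lemma 2.1, $S\subset V$, $\|y^k-x^k\|\to0$ and $\liminf_k\phi(y^k)=0$. So $(x^k)$ has a cluster point in $S\subset V$, and converges to it. □

**Remark 4.2** This contains [2, Theorem 4.3], whose hypotheses $\inf_k\lambda_k>0$ and $\sum\lambda_k\varepsilon_k=\infty$ imply ours. When $\varepsilon_k\to0$, the first of them can be dropped.

## 5. Extension to maximal monotone operators

Lemma 2.1 involves no function, so it also covers [2, Theorems 5.1 and 5.2]. Let $A(\cdot,\varepsilon)$ and $\overline A$ be maximal monotone, and let $A_k=A(\cdot,\varepsilon_k)$ with $\varepsilon_k\searrow0$ as in §4. Replace (1) by
$$g^k/\rho_k\in A_k(y^k).\tag{21}$$
Suppose that $0\in A(x(\varepsilon),\varepsilon)$ along a path satisfying (15), whose limit $x^*$ lies in $S=\overline A^{-1}(0)$.

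**Theorem 5.1** *In this setting, assume (2)–(4), (6) and (21).*

*(i) Suppose that $\inf_k\lambda_k>0$ and that each point of the graph of $\overline A$ is a norm limit of points $(a^k,b^k)$ with $b^k\in A_k(a^k)$. Suppose also that for each $\bar x\in S$ there are $\eta>0$ and $\zeta^k\in A_k(x(\varepsilon_k)+\eta(\bar x-x^*))$ with $\sum\lambda_k\|\zeta^k\|<\infty$. Then $(x^k)$ converges weakly to a point of $S$.*

*(ii) If $A_k$ is strongly monotone with modulus $\omega_k$ and $\sum\lambda_k\omega_k=\infty$, then $x^k\to x^*$ in norm.*

**Proof.** Set $\omega_k=0$ in case (i). By monotonicity, Lemma 2.1 applies with $u^k=x(\varepsilon_k)$, $\Delta_k=\omega_k\|y^k-u^k\|^2$ and $e_k=0$. Hence $x^*\in V$, $\|y^k-x^k\|\to0$ and $(y^k)$ is bounded. In case (ii) we also get $\liminf_k\|y^k-x(\varepsilon_k)\|=0$, and so $x^k\to x^*$.

In case (i), apply Lemma 2.1 again with $u^k=x(\varepsilon_k)+\eta(\bar x-x^*)$, $\Delta_k=0$ and $e_k=\|\zeta^k\|\,\|y^k-u^k\|$. Together with Lemma 2.2, this gives $S\subset V$. Moreover, $g^k\to0$ because $\inf_k\lambda_k>0$.

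Let $x^{k_j}\rightharpoonup w$ and $b\in\overline A(a)$, and choose $(a^k,b^k)\to(a,b)$ as in the statement. Passing to the limit along $(k_j)$ in $\langle b^k-g^k/\rho_k,a^k-y^k\rangle\ge0$ gives $\langle b,a-w\rangle\ge0$. By maximality, $w\in S$. Lemma 2.2 then yields weak convergence. □
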